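# Cascaded Global State Recovery for Uniformly Excited Inertial Swarms from Randomly Timed Ranges at Constant Edge-Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Repeated ranges over one link determine the motion of a sufficiently excited vehicle carrying an Inertial Measurement Unit (IMU), because a state augmentation makes the squared range linear. This paper considers swarms in which a pair of vehicles may range only once. We assume bias-free IMUs, analytic motions, independent random ranging instants, and an excitation margin that is uniform over the links in a common frame. We prove that an edge-connectivity depending only on this margin, and not on the number $n$ of vehicles, suffices on every ranging graph to recover all relative states from exact data with high probability. The estimator needs no initial guess. It uses fewer than $n$ semidefinite programs and polynomially many real-number operations. A single semidefinite program is exact when the connectivity also exceeds a constant times $\sqrt{\log n}$, and this order is optimal. At constant connectivity and for bounded states, that program estimates 99% of the links with a noise gain independent of $n$. The constants are large, so the results concern scaling with the size of the swarm.

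## 1. Introduction

### 1.1 Motivation and prior work

Single-range navigation replaces infrastructure by motion. Its global solutions rest on one observation: after a few quadratic coordinates are appended to the state, the squared range is a linear output (Batista et al., 2011; Hamel and Samson, 2017; Theodosis et al., 2021). Sifour, Berkane and Tayebi (2025) applied this idea to a rigid body with an IMU, a vector sensor and one anchor. They obtained a thirteen-dimensional linear model and an almost globally convergent cascaded observer.

The same idea applies to two moving vehicles, where the augmented model has 24 coefficients. A swarm is different. Its radios share one channel, so ranges over a given link become scarce as it grows (Shalaby et al., 2023). A link that is sampled once gives one equation in 24 coefficients. The information then lies in the cycles of the ranging graph, which may all be long.

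Rigidity theory explains why such data can still determine the state. A dead-reckoned trajectory acts as a rigid body and a range acts as a bar. Generic body–bar frameworks are rigid, and even globally rigid, at constant edge-connectivity (Tay, 1984; Connelly et al., 2013). These theorems do not give an efficient way to find the state, and localization is NP-hard in the worst case even for static networks (Aspnes et al., 2006).

Semidefinite relaxation is the standard method that needs no initial guess. For static networks, its exactness was studied by So and Ye (2007) and, on random geometric graphs, by Javanmard and Montanari (2013). Connelly et al. (2016) showed that every generically globally rigid graph has *some* generic placement that is universally rigid. For moving agents, Jiang et al. (2017) gave a semidefinite method for two agents and noted the link with body–bar frameworks. Their extension to larger teams covers ranging patterns that can be solved recursively. Papalia et al. (2024) certify a relaxation of range-aided SLAM after solving it, and observe experimentally that its tightness depends on connectivity. We know of no earlier recovery guarantee for moving vehicles on general graphs with one range per link.

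### 1.2 Contributions and organization

We show that, for uniformly excited analytic motions and independent random instants, constant edge-connectivity suffices to compute the relative states. The graph is otherwise arbitrary. It needs no expansion, short cycles or repeated links. Hence $O(n)$ ranges suffice for the $9(n-1)$ unknowns. We also determine the worst-case order, $\sqrt{\log n}$, of the connectivity needed by a single semidefinite program.

The proof has two main parts. The first bounds the complexity of the relaxed problem linearly in the number of vehicles, whatever the rank of the solution. The second bounds the number of ways in which the relaxation could break the swarm into groups.

Section 2 fixes notation and Section 3 states the problem. Section 4 gives the estimator and the main theorem, which is proved in Section 5. Section 6 shows that the order $\sqrt{\log n}$ is sharp. The technical proofs are in the Appendix.

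## 2. Preliminaries and Notation

The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and $\langle\cdot,\cdot\rangle$ the associated inner product. We write $J=[I_3\;\,0_{3\times2}]$. Logarithms are natural. Graphs may have parallel edges but no loops. A graph is $k$-edge-connected if every cut has at least $k$ edges. An edge *crosses* a partition of the nodes if its ends lie in different parts.

Two published results are used.

**(F1)** For $\ell\ge\nu$, a list of $\ell$ real polynomials of degree at most 4 in $\nu$ variables takes at most $(32\mathrm e\,\ell/\nu)^\nu$ sign patterns in $\{-,0,+\}^\ell$ (Warren, 1968; Alon, 1995).

**(F2)** If a real polynomial of degree at most 4 in $\nu$ variables has a real zero, then one such zero can be expressed rationally in a real root of a univariate polynomial, using $2^{O(\nu)}$ arithmetic operations (Basu et al., 2006, Chapter 13).

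An *operation* is an arithmetic operation on real numbers, a comparison, or the extraction of a real root of a univariate polynomial. Semidefinite programs are solved exactly and are counted separately. We make no claim about bit complexity.

## 3. Problem Formulation

Consider $n\ge2$ vehicles on the time window $[0,1]$:

$$
\dot p_i=v_i,\qquad \dot v_i=g^{\mathcal I}+R_ia_i^{\mathcal B},\qquad \dot R_i=R_i[\omega_i]_\times .
$$

Each IMU measures $\omega_i$ and $a_i^{\mathcal B}$ without bias. Vehicle $i$ integrates

$$
\dot\Gamma_i=\Gamma_i[\omega_i]_\times,\qquad \ddot z_i=\Gamma_ia_i^{\mathcal B},\qquad \Gamma_i(0)=I_3,\quad z_i(0)=\dot z_i(0)=0 .
$$

Set $x_i=p_i-\tfrac12t^2g^{\mathcal I}$, $\tau=\operatorname{col}(1,t)$, $\bar x_i=\operatorname{col}(x_i,\tau)$ and $\bar z_i=\operatorname{col}(z_i,\tau)$. Then

$$
\bar x_i=X_i\bar z_i,\qquad
X_i=\begin{bmatrix}R_i(0)&p_i(0)&v_i(0)\\0&1&0\\0&0&1\end{bmatrix}.
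$$

The *ranging graph* $G$ has the vehicles as nodes and edge set $E$. An edge $e$ between $i$ and $j$ provides one number,

$$
r_e=\|p_i(t_e)-p_j(t_e)\| .
$$

The objective is to recover all relative states $X_i^{-1}X_j$. With the IMU data, they give the relative positions, velocities and attitudes throughout the window.

The regressor of the edge $e$ is

$$
\varphi_e(t)=\operatorname{col}\big(x_i\otimes x_j,\;x_i\otimes\tau,\;x_j\otimes\tau,\;1,\;t,\;t^2\big)\in\mathbb R^{24}.
$$

Exchanging $i$ and $j$ permutes its entries. Note that $\|\varphi_e\|\ge1$.

**Assumption 1.** The graph and the motions are fixed, and the positions are real-analytic on $[0,1]$. The instants $t_e$ are independent and have densities. There is $\mu>0$ such that, for every edge $e$ and every unit vector $c\in\mathbb R^{24}$,

$$
\mathbb P\big(|c^\top\varphi_e(t_e)|\ge\mu\|\varphi_e(t_e)\|\big)\ge\tfrac34 . \tag{1}
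$$

For analytic motions, (1) holds with some $\mu>0$ exactly when all Gramians $\int_0^1\varphi_e\varphi_e^\top dt$ are positive definite. Indeed, $c^\top\varphi_e$ then has finitely many zeros, and compactness of the unit sphere gives a margin common to all $c$. Thus $\mu$ quantifies the usual excitation condition. It is measured in one frame for the whole swarm, so it deteriorates when the swarm is much larger than the excursions of its vehicles.

## 4. Main results

### 4.1 Augmented Model

We augment the state by the Gram matrix of the blocks $JX_i$. To include noise, suppose that the available values of $r_e$ and $z_i(t_e)$ have arbitrary errors of norm at most $\eta\ge0$. Let $h_e\in\mathbb R^{5n}$ contain the available $\bar z_i(t_e)$ in block $i$, the available $-\bar z_j(t_e)$ in block $j$, and zeros elsewhere. Consider the problem of finding a matrix $Z$, with $5\times5$ blocks $Z_{ij}$, such that

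$$
Z\succeq0,\qquad JZ_{ii}J^\top=I_3,\qquad \Big|\sqrt{h_e^\top Zh_e}-r_e\Big|\le3\eta\quad(e\in E). \tag{2}
$$

Each range constraint confines $h_e^\top Zh_e$ to an interval, so (2) is a semidefinite program. The true matrix $Z_{ij}=X_i^\top J^\top JX_j$ is feasible. The estimate of $JX_i^{-1}X_j$ is

$$
\hat X_{ij}=J(I_5+Z_{ij}-Z_{ii}). \tag{3}
$$

For the analysis, factor a feasible matrix as $Z_{ij}=Y_i^\top Y_j$ with $Y_i\in\mathbb R^{D\times5}$. Define

$$
M_i=Y_iX_i^{-1}=[\,Q_i\;\;T_i\,],\qquad\text{so that } Q_i^\top Q_i=I_3 .
$$

For two such matrices $M=[Q\;T]$ and $M'=[Q'\;T']$, put

$$
\Delta=M-M',\qquad S=\Delta^\top\Delta,\qquad A=(Q+Q')^\top\Delta .
$$

Split $S$ and $A=[A_1\;A_2]$ into blocks according to $5=3+2$. The block $A_1$ is skew-symmetric. Also $2Q^\top\Delta=A+JS$ and $2Q'^\top\Delta=A-JS$. Expanding the square gives

$$
\begin{aligned}
\|M\bar x_i-M'\bar x_j\|^2-\|x_i-x_j\|^2
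={}&x_i^\top(S_{11}+A_1)x_j+x_i^\top(S_{12}+A_2)\tau\\
&+x_j^\top(S_{12}-A_2)\tau+\tau^\top S_{22}\tau\\
=:{}&c^\top\varphi_e .
\end{aligned} \tag{4}
$$

We write $c=c(S,A)$ or $c=c(M,M')$. This vector is linear in $(S,A)$, its norm is unchanged by $A\mapsto-A$, and

$$
\|S\|^2+\|A\|^2\le\|c\|^2\le2\big(\|S\|^2+\|A\|^2\big).
$$

In particular, $c=0$ if and only if $M=M'$.

The last two rows of $X_j-X_i$ vanish. Substitution in (3) therefore yields

$$
\tilde X_{ij}:=\hat X_{ij}-JX_i^{-1}X_j=R_i(0)^\top Q_i^\top(M_j-M_i)X_j,
\qquad
\|\tilde X_{ij}\|\le\|c(M_i,M_j)\|\,\|X_j\|. \tag{5}
$$

Define the residual $\rho_e=c(M_i,M_j)^\top\varphi_e(t_e)$. The first three columns of $Y_i$ are orthonormal, so (2) implies that $\|M_i\bar x_i(t_e)-M_j\bar x_j(t_e)\|$ is within $6\eta$ of the true range. If $\bar r$ is the largest true range, then

$$
|\rho_e|\le\bar\rho:=12\eta(\bar r+3\eta). \tag{6}
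$$

### 4.2 Proposed Estimator Architecture

Let $G$ be $k$-edge-connected with $k\ge10^7$, and let $\delta\in(0,\frac12]$. Set

$$
d=k/4,\qquad b=\lfloor k/10^5\rfloor,\qquad s=\lceil10^5k^{-1}\log(n/\delta)\rceil .
$$

These parameters satisfy

$$
b\ge100,\qquad b+24\le d/20000,\qquad ds\ge25000\log(n/\delta)\ge25000\log(2n). \tag{7}
$$

A *network* is a graph whose edges are distinct edges of $G$, attached to an arbitrary set of nodes. Each edge keeps its instant and regressor, and each of its ends keeps its vehicle.

**Definition 1.** A *small piece* is a 20-edge-connected network with between $2$ and $2s$ nodes. A *large piece* is a nonempty network with at most $2n$ nodes such that:

- **(L1)** every node has degree at least $d$;
- **(L2)** every nonempty set of fewer than $2s$ nodes contains a node with at most $b$ edges into that set;
- **(L3)** every cut with at least $s$ nodes on each side has at least $ds/2$ edges.

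The cascade maintains clusters of vehicles whose relative states are known. It starts from singletons and repeats four steps until one cluster remains.

1. For each cluster, select $k$ edges that leave it. Form the network of all selected edges, with the clusters as nodes. Split each node into copies of degree between $k$ and $2k$. There are at most $kn$ edges, hence at most $2n$ copies.
2. Find a small or large piece in this network, by Lemma 3 below.
3. Refer each vehicle $i$ to a fixed leader $l$ of its cluster, replacing $\bar z_i$ by $X_l^{-1}X_i\bar z_i$. Write (2) for the piece, with $\eta=0$ and one block per node. For a large piece, solve this program. For a small piece, solve it with $Z=Y^\top Y$ and $Y$ having three rows, by applying (F2) to the sum of the squared equations.
4. Read the relative states of the leaders from (3). Merge all clusters represented in the piece.

The sequence of pieces depends only on $G$, $k$ and $\delta$. It does not depend on the instants or on the measurements.

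**Theorem 1.** *For every $\mu>0$ there is $k_0(\mu)$ with the following property. Suppose that Assumption 1 holds, that $G$ is $k$-edge-connected with $k\ge k_0(\mu)$, and that $\delta\in(0,\frac12]$.*

*i) With exact data, the cascade returns all relative states exactly, with probability at least $1-\delta$. It solves at most $n-1$ semidefinite programs of order at most $10n$. The number of other operations is polynomial in $|E|$ and $1/\delta$.*

*ii) Suppose also that $k\ge10^6\sqrt{\log(n/\delta)}$. With probability at least $1-\delta$, there is a finite $K$, depending on the graph, motions and instants, such that every solution of the single program (2) satisfies*

$$
\|\tilde X_{ij}\|\le K\bar\rho\qquad\text{for all } i,j \text{ and all } \eta\ge0 .
$$

*In particular, (2)–(3) is exact when $\eta=0$.*

*iii) Without the extra condition of ii), the following holds with probability at least $1-\mathrm e^{-|E|/500}$. For every $\eta\ge0$, every solution of (2) satisfies*

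$$
\|\tilde X_{ij}\|\le C\mu^{-1}\bar\rho\,\max_l\|X_l\|
$$

*on at least 99% of the edges $ij$, where $C$ is an absolute constant.*

The threshold $k_0$ depends on neither $n$ nor $\delta$. A widely spread swarm can therefore be treated by applying i) to overlapping groups, provided each group is $k_0$-edge-connected and has margin $\mu$ in its own frame.

One anchor then gives the absolute state. Let $q_i=JX_1^{-1}X_i\bar z_i$, which is known once the relative states are.

**Corollary 2.** *In the setting of Theorem 1 i), add thirteen exact ranges to an anchor at the origin, taken at independent instants with densities. Suppose that the entries of $\operatorname{col}(q_i,tq_i,t^2q_i,1,t,t^2,t^3)$ are linearly independent for each vehicle that takes such a range. Add one exact body-frame measurement, on any vehicle, of a known vector $m^{\mathcal I}$ not collinear with $g^{\mathcal I}$. Then all $X_i$ are recovered with probability at least $1-\delta$.*

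*Proof.* We have $R_1(0)^\top p_i=q_i+w$, where $w=R_1(0)^\top\big(p_1(0)+tv_1(0)+\frac12t^2g^{\mathcal I}\big)$. Thus

$$
\|p_i\|^2-\|q_i\|^2-\tfrac14t^4\|g^{\mathcal I}\|^2=2q_i^\top w+(\text{a cubic in } t \text{ independent of } i).
$$

This is the integrated form of the thirteen-dimensional model of Sifour et al. (2025). Each sampled regressor almost surely avoids any fixed hyperplane, so the thirteen linear equations are almost surely independent. They give $w$, and hence $R_1(0)^\top g^{\mathcal I}$. The vector measurement and the relative attitudes give $R_1(0)^\top m^{\mathcal I}$. These determine $R_1(0)$, then $X_1$, then every $X_i$. ∎

## 5. Observability Analysis

**Definition 2.** A *configuration* on a network assigns to each node $u$ a matrix $M_u=[Q_u\;T_u]\in\mathbb R^{D\times5}$ with $Q_u^\top Q_u=I_3$. The common dimension $D$ is arbitrary. For an edge $e$ with ends attached to $u$ and $v$, put $c_e=c(M_u,M_v)$ and $\rho_e=c_e^\top\varphi_e(t_e)$. The network is *stiff* if there is $\kappa>0$ such that every nonconstant configuration has an edge with $|\rho_e|>\kappa\|c_e\|$.

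Assumption 1 and (7) are in force throughout this section. The next four lemmas are proved in the Appendix. The first shows that the cascade can always continue.

**Lemma 3.** *A nonempty network with at most $2n$ nodes and all degrees between $k$ and $2k$ contains a small or a large piece. One can be found in a number of operations polynomial in $k$ and $n/\delta$. If $b\ge48s$, the small piece can be taken to be two nodes joined by 24 edges.*

Small pieces are resolved with probability one.

**Lemma 4.** *The following hold almost surely.*

*a) Any 24 edges, oriented in any way, have linearly independent sampled regressors. In particular, two nodes joined by 24 edges form a stiff network.*

*b) On a given small piece, every configuration with $D=3$ and zero residuals is constant.*

The next lemma is the main analytic step. It needs only a constant number of edges per node, although it covers all dimensions $D$ at once.

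**Lemma 5.** *There are $d_0(\mu)$ and an absolute constant $C_0$ with the following property. Fix a network with $N$ nodes and $m\ge d_0N$ edges, and fix $j>0$. With probability at least $1-\mathrm e^{m/250}2^{-j}$, the following holds for every configuration and every $\theta\ge0$: if at least $j$ edges have $\|c_e\|>C_0\theta$, then some edge has*

$$
\|c_e\|>\theta\qquad\text{and}\qquad|\rho_e|>\tfrac\mu2\|c_e\| .
$$

We shall apply this lemma to the network obtained by contracting the parts of a partition. A union bound over all partitions would in general require connectivity of order $\log n$. By Lemma 4 a), only a restricted class matters.

Call a partition *thin* if any two of its parts are joined by at most 23 edges. Call it *nontrivial* if it has at least two parts.

**Lemma 6.** *In a large piece, a nontrivial thin partition with $m$ crossing edges satisfies $m\ge ds/2$ and has at most $4m/d$ parts. For each $m$, at most $2\mathrm e^{m/4}$ such partitions have all their parts connected.*

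From now on, let $k_0(\mu)=\max\{10^7,16d_0(\mu)\}$.

**Proposition 7.** *If $k\ge k_0$, a given large piece is stiff with probability at least $1-\delta/n$.*

*Proof.* Take a nontrivial thin partition with connected parts and $m$ crossing edges. Contract its parts and keep the crossing edges. By Lemma 6, the resulting network has at most $m/d_0$ nodes. Lemma 5 with $j=m$ fails for it with probability at most $\mathrm e^{-m/2}$. By Lemma 6 and (7), the probability of a failure for some such partition is at most

$$
\sum_{m\ge ds/2}2\mathrm e^{-m/4}\le10\,\mathrm e^{-ds/8}\le\delta/n .
$$

Suppose that no failure occurs. By Lemma 4 a), there is $\kappa\in(0,\mu/2]$ such that $\max_e|c^\top\varphi_e(t_e)|>\kappa\|c\|$ for every $c\ne0$ and every set of 24 oriented edges.

Consider a nonconstant configuration with $|\rho_e|\le\kappa\|c_e\|$ on all edges. Partition the nodes into the connected components of the sets on which $M_u$ is constant. All edges from one part to another share the same nonzero vector $c_e$, so the partition is thin. Every crossing edge has $c_e\ne0$. Lemma 5 with $\theta=0$ then gives an edge with $|\rho_e|>\frac\mu2\|c_e\|$, a contradiction. ∎

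**Proof of Theorem 1.** Each stage merges at least two clusters, so there are at most $n-1$ pieces. They do not depend on the instants. Hence, with probability at least $1-\delta$, all large pieces are stiff and the conclusions of Lemma 4 hold. We prove i) and ii) on this event.

*i)* Suppose that the relative states inside the current clusters are correct. Then the true state solves the problem in Step 3. Any solution gives a configuration with zero residuals, namely $M_u=Y_uX_l^{-1}$, where $l$ is the leader of the cluster of $u$. This configuration is constant, by stiffness or by Lemma 4 b). By (5), Step 4 is exact. Correctness follows by induction.

A small piece has at most $30s$ scalar unknowns, and $2^{O(s)}$ is polynomial in $n/\delta$. The operation count follows from (F2) and Lemma 3, since $k,n\le|E|$.

*ii)* The additional bound on $k$ gives $b\ge48s$, so all pieces are stiff. Let $\kappa$ be the smallest of their constants. Suppose that a configuration on $G$ satisfies $|\rho_e|\le\kappa\|c_e\|$ on all edges. If it is constant on each cluster at some stage, it induces a configuration on the next piece, and that configuration must be constant. By induction, it is constant on $G$. Thus $G$ is stiff.

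Write $c_{ij}=c(M_i,M_j)$. By (5) and (6), it remains to find $K'$ such that every configuration satisfies

$$
\max_{i,j}\|c_{ij}\|\le K'\max_e|\rho_e| . \tag{8}
$$

For three nodes, write $\Delta_{il}=\Delta_{ij}+\Delta_{jl}$. Using node pairs as subscripts,

$$
\begin{aligned}
S_{il}-S_{ij}-S_{jl}&=\Delta_{ij}^\top\Delta_{jl}+\Delta_{jl}^\top\Delta_{ij},\\
A_{il}-A_{ij}-A_{jl}&=(Q_l-Q_j)^\top\Delta_{ij}+(Q_i-Q_j)^\top\Delta_{jl}.
\end{aligned}
$$

Since $\|\Delta\|^2=\operatorname{tr}S$, there is an absolute constant $C'$ such that

$$
\|c_{il}-c_{ij}-c_{jl}\|\le C'\sqrt{\|c_{ij}\|\,\|c_{jl}\|}. \tag{9}
$$

If (8) fails, there is a sequence of configurations with $L:=\max\|c_{ij}\|>0$ and $\max|\rho_e|/L\to0$. Pass to a subsequence along which every $c_{ij}/L$ converges. By (9), the relation "$c_{ij}/L\to0$" is an equivalence relation. It has at least two classes.

Give each node the matrix of a fixed representative of its class. By (9), this changes every $c_{ij}$, and hence every residual, by $o(L)$. The new configurations are eventually nonconstant. Their residuals vanish inside classes, and $|\rho_e|/\|c_e\|\to0$ between classes. This contradicts stiffness.

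*iii)* We have $|E|\ge kn/2\ge d_0n$. Apply Lemma 5 to $G$ with $j=|E|/100$. It fails with probability at most $\mathrm e^{-|E|/500}$. Take $\theta=2\bar\rho/\mu$. If at least $j$ edges had $\|c_e\|>C_0\theta$, some residual would exceed $\bar\rho$, contrary to (6). Now (5) gives the claim with $C=2C_0$. ∎

## 6. A Sharpness Example

The following example has $k\ge c\sqrt{\log n}$ for an absolute $c>0$. It shows that the order in Theorem 1 ii) cannot be lowered under Assumption 1.

**Proposition 8.** *There is $\mu_0>0$ with the following property. For every $k\ge2$, there are a simple $k$-edge-connected graph with $n\le2k\,8^{k^2}$ vehicles and polynomial motions that satisfy Assumption 1 with margin $\mu_0$ and uniform instants. With probability greater than $\frac12$, program (2) with exact data then has a solution for which (3) is incorrect.*

*Proof.* On $[\frac18,1]$, let $x=(t^3,t^5,t^7)$ and $x'=(t^{10},t^{20},t^{30})$. Extend both curves continuously as constants on $[0,\frac18]$, where their difference is some $\zeta\ne0$.

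On $[\frac18,1]$, the regressor consists of 24 distinct monomials. By compactness, (1) holds with some margin $2\mu_0$. It therefore holds with margin $\mu_0$ for all sufficiently close uniform polynomial approximations of the two curves.

Take $8^{k^2}$ copies of $K_{k,k}$ sharing one left node. Let the left vehicles follow the approximation of $x$, and the right vehicles that of $x'$. With probability at least $1-1/\mathrm e$, some copy has all its instants in $[0,\frac18]$.

On that copy, seek $M_i=[Q\;\,a_i\;\,0]$ with a common $Q$ and $D=2k$. The range equations are

$$
\|Q(x_i-x_j)(t_e)+a_i-a_j\|=\|(x_i-x_j)(t_e)\| . \tag{10}
$$

For the unapproximated curves, solve them by placing the points $a_i+Q\zeta$ (left) and $a_j$ (right) at the vertices of a regular simplex of side $\|\zeta\|$. The squared edge lengths of a nondegenerate simplex have independent differentials. By the implicit function theorem, (10) still has a nonconstant solution for all instants in $[0,\frac18]$, provided the approximation is close enough.

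Give all other nodes the matrix of the shared node. Then $Y_i=M_iX_i$ defines a solution of (2). Some edge has $a_i\ne a_j$, and (10) forces $Q^\top(a_i-a_j)\ne0$ on that edge. By (5), its estimate is incorrect. ∎

## 7. Conclusion

Under Assumption 1, global state recovery extends from one repeatedly sampled link to every ranging graph of sufficiently large constant edge-connectivity, even when no pair ranges twice. A single convex program needs connectivity of order $\sqrt{\log n}$ in the worst case. Solving subproblems of logarithmic size separately removes this dependence on $n$.

The constants obtained here are far above practical values, and no simulations are reported. The noise gain is bounded independently of $n$ only on 99% of the links. IMU biases, and excitation margins measured separately in the frame of each link, remain open.

## Appendix

### A.1 Proof of Lemma 3

A connected set of $j$ nodes is covered by a walk of length less than $2j$. Thus the connected sets of fewer than $2s$ nodes can be listed in $n(2k)^{O(s)}$ operations. Since $s\le1+10^5k^{-1}\log(n/\delta)$, this is polynomial in $k$ and $n/\delta$.

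Suppose that one of these sets, $U$, induces a network with all degrees greater than $b$. Then it spans more than $20|U|$ edges. Repeatedly split it along cuts of fewer than 20 edges. This deletes fewer than $20|U|$ edges, so a small piece survives. If $b\ge48s$, any node of $U$ is joined to some other node by at least 24 edges, and we take that pair instead.

Otherwise (L2) holds, because a set violating it would have a connected component violating it. Deleting nodes one at a time shows that every set $U$ of fewer than $2s$ nodes spans at most $b|U|$ edges.

We now adapt a density argument of Mader (1972). Call $U$ *rich* if $|U|\ge s$ and $U$ spans at least $d(|U|-s/2)$ edges. The whole network is rich: its degrees are at least $k$, and (L2) forces it to have at least $2s$ nodes. A rich set spans at least $d|U|/2>b|U|$ edges, so it has at least $2s$ nodes.

A rich set can be shrunk in two ways.

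- If a node has fewer than $d$ edges into the set, delete it. The remainder is rich.
- If a cut has at least $s$ nodes on each side and fewer than $ds/2$ edges, the two sides together span more than $d(|U|-s)$ edges. One of them is rich.

When neither move applies, the set induces a large piece.

It remains to find the cut in the second move when the first move does not apply. In that case,

$$
\text{every set } W \text{ of fewer than } s \text{ nodes has at least } (d-2b)|W|\ge d|W|/2 \text{ outgoing edges.} \tag{11}
$$

Apply (11) to the components of each side of the desired cut. Each side must contain a connected set of $s$ nodes, since otherwise the cut would have at least $ds/2$ edges. It therefore suffices to compute a minimum cut between each pair of disjoint connected sets of $s$ nodes. ∎

### A.2 Proof of Lemma 4

For $c\ne0$, the function $c^\top\varphi_e$ is analytic, and by (1) it is not identically zero. Hence $\varphi_e(t_e)$ almost surely avoids any fixed hyperplane. Part a) follows by exposing the instants one at a time.

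Part b) is a dimension count of the kind used by Sontag (2002). Fix a partition of the piece into $N\ge2$ parts. It has $m\ge10N$ crossing edges. The configurations with $D=3$ whose level sets are exactly these parts form a manifold $\Theta$ of dimension $9N$.

For such a configuration, the residual of a crossing edge is a nonzero analytic function of its instant. If it vanishes at $t_e\in(0,1)$, it does so to some finite order $l_e\ge1$. Then

$$
\partial_t^{\,l_e-1}\rho_e=0,\qquad\partial_t^{\,l_e}\rho_e\ne0 .
$$

For fixed orders $(l_e)$, these conditions define a $9N$-dimensional submanifold of $\Theta\times(0,1)^m$. Its projection on $(0,1)^m$ has measure zero, because $9N<m$. There are only countably many choices of partition and orders. ∎

### A.3 Proof of Lemma 5

We represent $(S,\pm A)$ by finitely many Euclidean distances, reduce the dimension, and count sign patterns. Step 1 adapts the negative-type metric that Lee and Naor (2006) constructed on the Heisenberg group. The combination of random projection (Johnson and Lindenstrauss, 1984) with (F1) is familiar in learning theory (Ben-David et al., 2002).

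**Step 1: Euclidean distances that detect $A$.** Fix $\Lambda\in\mathbb R^{3\times5}$ with $\|\Lambda\|\le1$, and put

$$
\psi(M,M')=\operatorname{tr}S+\mathrm i\langle\Lambda,A\rangle .
$$

We claim that $\operatorname{Re}\sqrt\psi$ is a squared Euclidean distance on the nodes of any configuration.

Write $\langle\Lambda,A\rangle=f(M)-f(M')+\Omega(M,M')$, where

$$
f(M)=\langle Q\Lambda,M\rangle,\qquad
\Omega(M,M')=\langle Q'\Lambda,M\rangle-\langle Q\Lambda,M'\rangle .
$$

On all of $\mathbb R^{D\times5}$, the form $\Omega$ is bilinear and skew-symmetric, with operator norm at most 2. Hence $\mathcal K=2\langle\cdot,\cdot\rangle-\mathrm i\Omega$ is a positive semidefinite Hermitian kernel. For $\lambda>0$,

$$
\mathrm e^{-\lambda\psi(M,M')}=w(M)\,\overline{w(M')}\,\mathrm e^{\lambda\mathcal K(M,M')},
\qquad w(M)=\mathrm e^{-\lambda(\|M\|^2+\mathrm if(M))}.
$$

By the Schur product theorem, this kernel is positive semidefinite. Its diagonal equals 1, so $1-\operatorname{Re}\mathrm e^{-\lambda\psi}$ is a squared Euclidean distance. Squared Euclidean distance matrices form a closed convex cone. The claim follows from

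$$
\sqrt\psi=\frac1{2\sqrt\pi}\int_0^\infty\big(1-\mathrm e^{-\lambda\psi}\big)\lambda^{-3/2}\,d\lambda,\qquad\operatorname{Re}\psi\ge0 .
$$

**Step 2: a finite list of features.** Consider the closed cone of pairs $(S,A)$ with $S\succeq0$ and $A_1$ skew-symmetric. On it, define $\chi(S,A)\in\mathbb R_{\ge0}^{135}$ by the following entries:

- the 15 numbers $w^\top Sw$, where $w$ is a sum of two standard basis vectors of $\mathbb R^5$, possibly equal;
- the 120 numbers
$$
(\operatorname{Re}\sqrt\psi)^2=\tfrac12\Big(\operatorname{tr}S+\sqrt{(\operatorname{tr}S)^2+\langle\Lambda,A\rangle^2}\Big),
$$
where $\Lambda$ is an average of two standard basis matrices, possibly equal.

The first group determines $S$. The second then determines all products of two entries of $A$, and hence $\pm A$.

The map $\chi$ is continuous and positively homogeneous of degree one. It vanishes only at zero. Thus $\|\chi\|_1$ and $\|c\|$ are comparable, with absolute constants.

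Let $\bar\chi=\chi/\|\chi\|_1$. On the compact set $\|c\|=1$, this map identifies only $(S,A)$ with $(S,-A)$. Hence there is $\epsilon=\epsilon(\mu)\in(0,1]$ such that, on this set,

$$
\|\bar\chi(S,A)-\bar\chi(S^*,A^*)\|_\infty\le\epsilon
\quad\Longrightarrow\quad
\min_\pm\|c(S,A)-c(S^*,\pm A^*)\|<\mu/2 . \tag{12}
$$

**Step 3: dimension reduction.** Fix a configuration. Each feature in the first group is a squared Euclidean distance between nodes, since $w^\top Sw=\|Mw-M'w\|^2$. By Step 1, each feature in the second group is the fourth power of a Euclidean distance.

Project each of these 135 embeddings to $\mathbb R^{D_0}$ by a Gaussian matrix with entries of variance $1/D_0$. A nonzero squared distance is multiplied by a variable of mean 1 and variance $2/D_0$. Call an edge *distorted* if one of its features has relative error greater than $\epsilon/10$. By Chebyshev's inequality, a dimension $D_0=D_0(\mu)$ makes this probability at most $10^{-4}$. Some choice of projections therefore distorts at most $10^{-4}m$ edges.

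Let $\xi\in\mathbb R^{135D_0N}$ collect the projected points. The projected features $\chi_e'(\xi)$ are fixed nonnegative polynomials of degree at most 4. On an undistorted edge,

$$
a^{-1}\|c_e\|\le\|\chi_e'\|_1\le a\|c_e\|
$$

for an absolute constant $a$. If also $c_e\ne0$, the normalized true and projected features differ by at most $\epsilon/4$ in each entry.

Set $C_0=a^2$. Let $F$ be the set of undistorted edges with $\|\chi_e'\|_1>a\theta$. Every edge of $F$ has $\|c_e\|>\theta$. If at least $j$ edges have $\|c_e\|>C_0\theta$, then

$$
|F|\ge j-10^{-4}m . \tag{13}
$$

**Step 4: counting.** Define the *record* of the configuration and $\theta$ to be the set of distorted edges, together with the signs of the polynomials

$$
\|\chi_e'(\xi)\|_1-a\theta,\qquad
\chi'_{e,l}(\xi)-\tfrac{h\epsilon}4\|\chi_e'(\xi)\|_1 .
$$

Here $e$ ranges over the edges, $1\le l\le135$, and $h$ ranges over the integers in $[0,4/\epsilon]$.

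There are $C_1(\mu)m$ polynomials in $135D_0N+1$ variables. By (F1), they have at most $\mathrm e^{m/1000}$ sign patterns if $m\ge d_0N$ and $d_0(\mu)$ is large enough. The distorted set has at most $(10^4\mathrm e)^{10^{-4}m}\le\mathrm e^{0.0011m}$ possible values. The list of possible records does not depend on the instants.

A record determines $F$. For each $e\in F$, it also determines a box of side $\epsilon/4$ that contains the normalized projected feature. For this box, fix a pair $(S^*,A^*)$ in the cone, with $\|c(S^*,A^*)\|=1$, whose normalized feature is within $\epsilon/4$ of the box. Such a pair exists whenever the record occurs. By (12), $c_e/\|c_e\|$ is at distance less than $\mu/2$ from one of the two unit vectors $c_e^\pm=c(S^*,\pm A^*)$. These vectors depend only on the record.

Suppose that the conclusion of the lemma fails. Then every $e\in F$ has $|\rho_e|\le\frac\mu2\|c_e\|$. Since $\|\varphi_e\|\ge1$, this implies

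$$
\min_\pm|(c_e^\pm)^\top\varphi_e(t_e)|<\mu\|\varphi_e(t_e)\|\qquad(e\in F).
$$

For a fixed record, these events are independent. By (1), each has probability at most $\frac12$. By (13), the total failure probability is at most

$$
\mathrm e^{0.0021m}\,2^{-j+10^{-4}m}\le\mathrm e^{m/250}\,2^{-j}. \qquad ∎
$$

### A.4 Proof of Lemma 6

We count partitions by random contraction, following Karger and Stein (1996). The comparison of sampled and unsampled edges in Step 3 is related to the sampling lemma of Karger et al. (1995). The additional point is that, for thin partitions, most contractions force a large merger.

Put $\beta=b+24$. For a partition $\mathcal Q$, let $m(\mathcal Q)$ be its number of crossing edges, and define

$$
\Phi(\mathcal Q)=\sum_{B\in\mathcal Q}\min(|B|,s).
$$

Merging parts cannot increase $\Phi$.

**Step 1: a local obstruction.** Let $\mathcal J$ be a family of parts of a thin partition with $\sum_{B\in\mathcal J}\min(|B|,s)<2s$. Let $U$ be their union, and let $W$ be the union of those with fewer than $s$ nodes. Then

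$$
\text{no subset of } U \text{ that meets } W \text{ induces minimum degree at least } \beta. \tag{14}
$$

Indeed, $|W|<2s$, and $U\setminus W$ is empty or a single part. If $U'\subseteq U$ meets $W$, then (L2) gives a node of $U'\cap W$ with at most $b$ edges into $U'\cap W$. By thinness, that node has at most 23 edges into $U\setminus W$.

Now let $\mathcal Q$ be nontrivial and thin. If $\Phi(\mathcal Q)<2s$, then (14) with $\mathcal J=\mathcal Q$ contradicts (L1). Hence $\Phi(\mathcal Q)\ge2s$, and the complement of each part has at least $s$ nodes. By (11) and (L3), each part $B$ has at least $\frac d2\min(|B|,s)$ outgoing edges. Therefore

$$
m(\mathcal Q)\ge\tfrac d4\Phi(\mathcal Q)\ge ds/2 . \tag{15}
$$

The number of parts is at most $\Phi(\mathcal Q)$. This proves the first assertion.

**Step 2: contractions with little effect.** The common refinement of thin partitions is thin. So, for any edge set $O$, there is a finest thin partition $\operatorname{cl}(O)$ that no edge of $O$ crosses.

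Suppose that $e$ crosses $\operatorname{cl}(O)$. To obtain $\operatorname{cl}(O\cup\{e\})$, merge the two parts at $e$. Then repeatedly absorb any part joined to the merged part by at least 24 edges. Every such merger is forced, and the result is thin. Thus one family $\mathcal J$ of parts is merged into a single part $U$.

Call $e$ *slow for $O$* if it crosses $\operatorname{cl}(O)$ and this process lowers $\Phi$ by less than $s$. In that case $\sum_{B\in\mathcal J}\min(|B|,s)<2s$, and $e$ has an end in the set $W$ of Step 1.

For any partition $\mathcal Q$, peel each part by repeatedly removing a node with fewer than $\beta$ edges to the remaining nodes of that part. Call an edge *loose* if it lies inside a part and has a removed end. By (14),

$$
e\text{ slow for }O\quad\Longrightarrow\quad e\text{ loose in }\operatorname{cl}(O\cup\{e\}). \tag{16}
$$

Suppose that $u$ nodes are removed and $\ell$ edges are loose. Then $\ell\le\beta u$. Summing the degrees of the removed nodes gives $du\le2\ell+2m(\mathcal Q)$. By (7),

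$$
\ell\le\frac{4\beta}d\,m(\mathcal Q)\le\frac{m(\mathcal Q)}{5000}. \tag{17}
$$

**Step 3: random contraction inside a fixed partition.** Fix a nontrivial thin partition $\mathcal P$ with crossing set $F$, and let $m=|F|$. Let $O_\lambda$ contain each edge outside $F$ independently with probability $\lambda$. Then $\operatorname{cl}(O_\lambda)$ refines $\mathcal P$. Put

$$
f(\lambda)=\mathbb E\,\Phi(\operatorname{cl}(O_\lambda)),\qquad
\bar m(\lambda)=\mathbb E\,m(\operatorname{cl}(O_\lambda)).
$$

Both functions are nonincreasing. We claim that

$$
\bar m(1/10)\le1.01\,m . \tag{18}
$$

For $e\notin F$, let $\pi_e$ be the probability that $e$ is slow for $O_\lambda\setminus\{e\}$. This event is independent of whether $e\in O_\lambda$. By (16) and (17),

$$
\lambda\sum_{e\notin F}\pi_e\le\frac{\bar m(\lambda)}{5000}.
$$

An edge that crosses $\operatorname{cl}(O_\lambda)$ also crosses $\operatorname{cl}(O_\lambda\setminus\{e\})$. Differentiating the product measure (the Margulis–Russo formula) therefore gives

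$$
\begin{aligned}
-f'(\lambda)&=\sum_{e\notin F}\mathbb E\Big[\Phi(\operatorname{cl}(O_\lambda\setminus\{e\}))-\Phi(\operatorname{cl}(O_\lambda\cup\{e\}))\Big]\\
&\ge s\Big(\bar m(\lambda)-m-\frac{\bar m(\lambda)}{5000\lambda}\Big).
\end{aligned}
$$

Suppose that (18) fails. Then $\bar m-m\ge\bar m/101$ on $[\frac1{20},\frac1{10}]$. On this interval, (15) yields

$$
-f'\ge s\Big(\frac1{101}-\frac1{250}\Big)\bar m\ge\frac{s\bar m}{200}\ge\frac{ds}{800}f .
$$

By (7), it follows that $f(1/10)\le2n\,\mathrm e^{-ds/16000}\le1$. This contradicts $f\ge2s$, and proves (18).

**Step 4: counting.** Now let $O$ contain every edge of the piece independently with probability $1/10$. Say that $\mathcal P$ is *caught* if $O\cap F=\emptyset$ and $m(\operatorname{cl}(O))\le1.02\,m$.

Conditionally on $O\cap F=\emptyset$, the variable $m(\operatorname{cl}(O))-m$ is nonnegative. By (18), its mean is at most $0.01\,m$. By Markov's inequality, $\mathcal P$ is caught with probability at least $\frac12(0.9)^m$.

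A partition with connected parts is determined by its crossing set. If it is caught, that set lies inside the crossing set of $\operatorname{cl}(O)$. For any $O$, the number of caught partitions with connected parts and $m$ crossing edges is therefore at most

$$
\binom{\lfloor1.02\,m\rfloor}{m}\le(51\mathrm e)^{m/50}\le\mathrm e^{m/10}.
$$

Taking expectations, the total number of such partitions is at most $2(0.9)^{-m}\mathrm e^{m/10}\le2\mathrm e^{m/4}$. ∎
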